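\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf A Martingale-Free Convergence Proof for Off-Policy
Multi-Step TD-Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of Lee's theorem that off-policy
$n$-step TD-learning and its gradient variant, with linear function
approximation, converge with probability one when $n$ is large. Existing
proofs pass through the O.D.E. method or a supermartingale convergence
theorem. We replace these tools with one deterministic inequality, obtained
by integrating the square of a linear function. It bounds the current error
by the tail of the series of squared errors weighted by the step-sizes.
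Expanding a square shows that this series has finite mean, and convergence
follows. Boundedness of the iterates needs no separate proof. The argument
covers all Robbins--Monro step-sizes and every horizon at which the mean
update is stable.
\end{abstract}

\section{Introduction}

Estimating the value of a policy from data is a basic task in reinforcement
learning, and temporal-difference (TD) learning~\cite{sutton88} is the
standard method for it. With linear features, it converges when the data come
from the policy being evaluated~\cite{tvr97}. It can diverge when they come
from another policy~\cite{baird95}, a failure known as the deadly triad.
Gradient TD-learning (GTD)~\cite{sutton08,sutton09} avoids the divergence,
but its usual analysis assumes that a certain matrix is nonsingular.

A long sampling horizon $n$ removes both obstacles.
Lee~\cite[Thms.~16 and~17]{lee24} proved that $n$-step TD-learning ($n$-TD)
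and $n$-step GTD ($n$-GTD) converge with probability one for all large $n$.
Chen, Khodadadian, and Maguluri~\cite{chen21} had earlier treated an
action-value variant of $n$-TD. Carvalho, Santos, and Melo~\cite{carvalho23}
used a long horizon for $Q$-learning, and Lim and Lee~\cite{lim25} gave
explicit horizons and allowed Markovian samples.

In the proof of Lee's theorem, stability of the mean update takes a few
lines. The work lies in passing from the mean update to the random iterates.
In~\cite{lee24,lim25} this is left to the O.D.E. method of Borkar and
Meyn~\cite{bm00}, which bounds the iterates through a rescaled O.D.E.,
controls the noise by martingale convergence, and then compares the iterates
with O.D.E. trajectories. The shortest alternative we know goes back to
Gladyshev~\cite{gladyshev65}; see~\cite{vidyasagar22,nguyen26} for recent
treatments. It derives a conditional drift inequality and applies the
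Robbins--Siegmund theorem~\cite{rs71}, which in turn rests on Doob's
supermartingale convergence theorem.

We show that none of these theorems is needed. The reason is that the error
moves slowly. Once it is large, it must stay large long enough to add a
definite amount to the weighted sum of squared errors. If that sum is finite,
this can happen only finitely often. The proof has two parts.
\begin{enumerate}
\item Deterministic part: Lemma~\ref{lem:horizon} shows that the mean update
is stable for large $n$, and Lemma~\ref{lem:path} turns the observation above
into an inequality.
\item Stochastic part: Lemma~\ref{lem:sa} shows that the weighted sum has
finite mean and concludes convergence. Both algorithms are special cases
(Theorems~\ref{thm:td} and~\ref{thm:gtd}).
\end{enumerate}
The only limit theorem of probability that we use is monotone convergence,
for the expectation of a nonnegative series.

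Several ingredients are known. The estimate in Lemma~\ref{lem:horizon} is that
of~\cite{chen21}, the mean-square recursion goes back to Robbins and
Monro~\cite{rm51}, and the eigenvalue computation for GTD
follows~\cite{sutton08,sutton09}. Lemma~\ref{lem:path} is a discrete relative
of Barb\u{a}lat's lemma, in particular of the versions
in~\cite{tao97,farkas16}. That a weighted-summable sequence with increments of
the order of the step-size tends to zero appears in~\cite{alber98}, and
arguments of this kind are used for stochastic optimization
in~\cite{bt00,mairal13}. Such an increment bound is not available for the TD
error until the iterates are known to be bounded. Our contribution is to apply
the idea to $\|x\|/(1+\|x\|)$, where $x$ is the error. For this quantity the
bound holds from the start, so a single inequality gives both boundedness and
convergence.

\section{Preliminaries}

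\subsection{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum
norms, $\|y\|_D=\sqrt{y^TDy}$ for a weighted norm, and $\xi^H$ for the
conjugate transpose. A matrix is Hurwitz if all its eigenvalues have negative
real part.

\subsection{Markov decision process}
The state and action spaces are finite, the reward is a function
$r(s,a,s')$, and the discount factor is $\gamma\in(0,1)$. The target policy
$\pi$ has transition matrix $P$, expected reward vector $R$, and value
function $V^\pi=\sum_{i\ge0}\gamma^iP^iR$. The feature matrix $\Phi$ has full
column rank and rows $\varphi(s)^T$. Data come from a behavior policy $\beta$
and a state distribution $d$ with $d_{\min}:=\min_s d(s)>0$. Put
$D=\operatorname{diag}(d)$.

\subsection{Sampling model}
We use the oracle of~\cite{lee24}. At each iteration $k$, independently of the
past, it draws $s_0\sim d$ and follows $\beta$ for $n$ steps. It returns
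$(s_0,a_0,\dots,a_{n-1},s_n)$ and the rewards
$r_{i+1}=r(s_i,a_i,s_{i+1})$. The importance ratio is
\[
\rho=\prod_{i=0}^{n-1}\frac{\pi(a_i|s_i)}{\beta(a_i|s_i)} .
\]
Initial iterates are arbitrary fixed vectors. The following assumption is in
force throughout. Its first part is implicit in the use of importance sampling
in~\cite{lee24}, and its second part is the step-size rule used there.

\begin{assumption}
We have $\beta(a|s)>0$ whenever $\pi(a|s)>0$. The step-sizes are deterministic,
with
\[
\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .
\]
\end{assumption}

\section{Multi-step projected Bellman equation}

Let $T^ny=\sum_{i=0}^{n-1}\gamma^iP^iR+\gamma^nP^ny$ be the $n$-step Bellman
operator, and define
\begin{gather*}
A=\Phi^TD(I-\gamma^nP^n)\Phi,\qquad C=\Phi^TD\Phi\succ0,\\
b=\Phi^TD\sum_{i=0}^{n-1}\gamma^iP^iR .
\end{gather*}
The $D$-orthogonal projection onto the range of $\Phi$ is
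$\Pi=\Phi C^{-1}\Phi^TD$. The projected Bellman equation
$\Phi\theta=\Pi T^n(\Phi\theta)$ is therefore equivalent to $A\theta=b$. When
$A$ is nonsingular, we denote its solution by $\theta_*^n=A^{-1}b$.

\begin{lemma}[Long horizons]\label{lem:horizon}
The matrix $-A$ is Hurwitz for every
\[
n\ge n_0:=\left\lfloor\frac{\ln d_{\min}}{2\ln\gamma}\right\rfloor+1 .
\]
\end{lemma}
\begin{proof}
Let $\theta\ne0$ and $y=\Phi\theta$. Since $d$ and the rows of $P^n$ are
probability vectors,
$\|P^ny\|_D\le\|y\|_\infty\le\|y\|_D/\sqrt{d_{\min}}$. By Cauchy--Schwarz,
\begin{align*}
\theta^TA\theta&=\|y\|_D^2-\gamma^ny^TDP^ny\\
&\ge\bigl(1-\gamma^n/\sqrt{d_{\min}}\bigr)\|y\|_D^2>0 .
\end{align*}
Thus $A+A^T\succ0$, so every eigenvalue of $A$ has positive real part.
\end{proof}

\section{Linear stochastic recursions}

The next lemma takes the place of the Borkar--Meyn and Robbins--Siegmund
theorems. It involves no probability.

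\begin{lemma}[Pathwise bound]\label{lem:path}
Let $\delta_k>0$ with $\sum_k\delta_k=\infty$. If vectors $x_k$ in a normed
space satisfy $\|x_{k+1}-x_k\|\le\delta_k(1+\|x_k\|)$ for all $k$, then
\begin{equation}\label{eq:path}
\left(\frac{\|x_k\|}{1+\|x_k\|}\right)^3\le3\sum_{j\ge k}\delta_j\|x_j\|^2 .
\end{equation}
In particular, $x_k\to0$ if $\sum_j\delta_j\|x_j\|^2<\infty$.
\end{lemma}
\begin{proof}
Put $h_j=\|x_j\|/(1+\|x_j\|)$. Then
\[
h_j-h_{j+1}=\frac{\|x_j\|-\|x_{j+1}\|}{(1+\|x_j\|)(1+\|x_{j+1}\|)}
\le\delta_j .
\]
Fix $k$, and cut $[0,\infty)$ into consecutive intervals $I_k,I_{k+1},\dots$
of lengths $\delta_k,\delta_{k+1},\dots$. For $t\in I_j$, we have
$\|x_j\|\ge h_j\ge h_k-\sum_{i=k}^{j-1}\delta_i\ge h_k-t$. Hence
\[
\sum_{j\ge k}\delta_j\|x_j\|^2\ge\int_0^{h_k}(h_k-t)^2\,dt=\frac{h_k^3}{3}.
\]
If the series converges, its tails vanish, so $h_k\to0$ and $x_k\to0$.
\end{proof}

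It remains to make the series finite, and for this it suffices to bound its
mean.

\begin{lemma}[Convergence]\label{lem:sa}
Let $(M_k,v_k)$ be i.i.d. matrix--vector pairs that take finitely many values
and have mean $(M,v)$. If $-M$ is Hurwitz, then
\[
z_{k+1}=z_k+\alpha_k(v_k-M_kz_k)
\]
converges to $z_*=M^{-1}v$ with probability one.
\end{lemma}
\begin{proof}
Use the inner product
$\langle x,y\rangle=\int_0^\infty(e^{-tM}x)^Te^{-tM}y\,dt$ and its norm
$\|\cdot\|$. The integral converges because $-M$ is Hurwitz. Integrating
$-\frac{d}{dt}\|e^{-tM}x\|_2^2$ gives $2\langle x,Mx\rangle=\|x\|_2^2$, so
$\langle x,Mx\rangle\ge\mu\|x\|^2$ for some $\mu>0$.

Put $x_k=z_k-z_*$. Then $x_{k+1}=x_k+\alpha_kg_k$, where
$g_k=(v_k-M_kz_*)-M_kx_k$. Since the samples take finitely many values,
$u_k:=\E\|x_k\|^2$ is finite, and there is a constant $K>0$ with
\begin{equation}\label{eq:growth}
\|g_k\|\le K(1+\|x_k\|).
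\end{equation}
Since $(M_k,v_k)$ is independent of $x_k$, we have
$\E\langle x_k,g_k\rangle=-\E\langle x_k,Mx_k\rangle\le-\mu u_k$.
Expanding $\|x_k+\alpha_kg_k\|^2$ now gives
\[
u_{k+1}\le u_k-2\mu\alpha_ku_k+2K^2\alpha_k^2(1+u_k).
\]
For all large $k$ we have $2K^2\alpha_k\le\mu$, and then
\[
\mu\alpha_ku_k\le u_k-u_{k+1}+2K^2\alpha_k^2 .
\]
Summing over these $k$ shows that
\begin{equation}\label{eq:energy}
\E\sum_k\alpha_k\|x_k\|^2=\sum_k\alpha_ku_k<\infty .
\end{equation}
So $\sum_k\alpha_k\|x_k\|^2$ is finite with probability one.
By~\eqref{eq:growth}, Lemma~\ref{lem:path} applies to every sample path with
$\delta_k=K\alpha_k$, and it gives $x_k\to0$.
\end{proof}

The simplification does not depend on bounded noise. Suppose that
\eqref{eq:growth} is weakened to the usual condition
$\E[\|g_k\|^2\mid\text{past}]\le K^2(1+\|x_k\|)^2$. The proof
of~\eqref{eq:energy} is unchanged, with $u_k$ finite by induction.
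Lemma~\ref{lem:path} then applies with
$\delta_k=\alpha_k\bigl(1+\|g_k\|/(1+\|x_k\|)\bigr)$, because
$\delta_k\ge\alpha_k$ and $\E[\delta_k\|x_k\|^2]\le(1+K)\alpha_ku_k$.

\section{Off-policy multi-step TD-learning}

From the trajectory drawn at iteration $k$, form
\begin{align*}
A_k&=\rho\,\varphi(s_0)\bigl(\varphi(s_0)-\gamma^n\varphi(s_n)\bigr)^T,\\
b_k&=\rho\,\varphi(s_0)\sum_{i=0}^{n-1}\gamma^ir_{i+1},\qquad
C_k=\rho\,\varphi(s_0)\varphi(s_0)^T .
\end{align*}
These triples are i.i.d. and take finitely many values. Multiplication by
$\rho$ turns the probability of a trajectory under $\beta$ into its
probability under $\pi$. Under $\pi$, given $s_0$, the means of
$\varphi(s_n)^T$ and $r_{i+1}$ are the $s_0$-th rows of $P^n\Phi$ and $P^iR$.
Averaging over $s_0\sim d$ gives
\begin{equation}\label{eq:means}
\E A_k=A,\qquad\E b_k=b,\qquad\E C_k=C .
\end{equation}
In this notation, $n$-TD~\cite[Alg.~1]{lee24} is
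\begin{equation}\label{eq:td}
\theta_{k+1}=\theta_k+\alpha_k(b_k-A_k\theta_k).
\end{equation}

\begin{theorem}[$n$-TD]\label{thm:td}
For every $n$ such that $-A$ is Hurwitz, and in particular for every
$n\ge n_0$, the iterates~\eqref{eq:td} converge to $\theta_*^n$ with
probability one.
\end{theorem}
\begin{proof}
By~\eqref{eq:means}, Lemma~\ref{lem:sa} applies with $(M_k,v_k)=(A_k,b_k)$.
Lemma~\ref{lem:horizon} covers $n\ge n_0$.
\end{proof}

Theorem~16 of~\cite{lee24} asserts convergence for $n\ge\bar n^*$, where
$\bar n^*$ is a threshold beyond which $-A$ is Hurwitz. (Lemma~5 there writes
$A$ in place of $-A$; the intended sign is clear from its proof.)
Theorem~\ref{thm:td} contains that statement for every admissible choice of
$\bar n^*$.

For completeness, we recall from~\cite{lee24} why the limit is useful. Put
$q=\gamma^n\|\Pi\|_\infty$. The identity
$\Pi T^ny-\Pi T^ny'=\gamma^n\Pi P^n(y-y')$ makes $\Pi T^n$ a contraction in
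the maximum norm whenever $q<1$. This holds for $n\ge n_0$, since
$\sqrt{d_{\min}}\,\|\Pi y\|_\infty\le\|\Pi y\|_D\le\|y\|_D\le\|y\|_\infty$.
Taking $y=\Phi\theta_*^n$ and $y'=V^\pi=T^nV^\pi$, and using the triangle
inequality, we obtain
\[
\|\Phi\theta_*^n-\Pi V^\pi\|_\infty\le\frac{q}{1-q}\,
\|\Pi V^\pi-V^\pi\|_\infty .
\]
Thus $\Phi\theta_*^n$ approaches the least-squares approximation of $V^\pi$
geometrically in $n$.

\section{Off-policy multi-step gradient TD-learning}

With the same samples, $n$-GTD~\cite[Alg.~2]{lee24} is
\begin{equation}\label{eq:gtd}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_kA_k^T\lambda_k,\\
\lambda_{k+1}&=\lambda_k+\alpha_k(b_k-A_k\theta_k-C_k\lambda_k).
\end{aligned}
\end{equation}

\begin{theorem}[$n$-GTD]\label{thm:gtd}
For every $n$ such that $A$ is nonsingular, and in particular for every
$n\ge n_0$, the iterates~\eqref{eq:gtd} converge to $(\theta_*^n,0)$ with
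probability one.
\end{theorem}
\begin{proof}
By~\eqref{eq:means}, $z_k=(\theta_k,\lambda_k)$ follows the recursion of
Lemma~\ref{lem:sa} with means
\[
M=\begin{bmatrix}0&-A^T\\A&C\end{bmatrix},\qquad
v=\begin{bmatrix}0\\b\end{bmatrix},
\]
and $z_*=(\theta_*^n,0)$ solves $Mz_*=v$. Let $(\xi,\eta)$ be a complex unit
eigenvector of $M$ with eigenvalue $\sigma$. Then $\eta\ne0$, for otherwise
the second block row gives $A\xi=0$ and hence $\xi=0$. The off-diagonal blocks
form a skew-symmetric matrix, so
$\operatorname{Re}\sigma=\eta^HC\eta>0$. Thus $-M$ is Hurwitz, and
Lemma~\ref{lem:sa} applies.
\end{proof}

A Hurwitz matrix is nonsingular, so Theorem~\ref{thm:gtd} contains Theorem~17
of~\cite{lee24}.

\section{Conclusion}

Both convergence theorems of~\cite{lee24} follow from a telescoping
mean-square estimate and the pathwise inequality~\eqref{eq:path}. The
hypotheses on the step-sizes and the horizon have not been strengthened, and
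no O.D.E. approximation or martingale theorem is used. As in~\cite{lee24}, the
sampled trajectories are independent. We have not treated the Markovian
sampling of~\cite{chen21,lim25}. Lemma~\ref{lem:path} would apply there
unchanged, but \eqref{eq:energy} would need a different proof.

\end{document}
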